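# The Price of Dropping Server Normalization in Distributed Private Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The private distributed method α-NormEC normalizes twice: clients normalize their error-feedback messages, and the server normalizes its step. Only the first operation is needed for privacy, and the best accuracy reported by the method's authors is obtained without the second. We ask what removing it costs on smooth, non-convex problems. With $n$ clients in dimension $d$, let $\rho\asymp\sqrt{d\log(1/\delta)/(n\epsilon^2)}$. We prove that the optimally tuned method attains a worst-case gradient norm of $\Theta(\rho^{1/2})$ with server normalization and $\Theta(\rho^{1/3})$ without it. More generally, if the server takes steps of length proportional to $s(\|g\|)$, the accuracy is given, up to constants, by the solution of $\eta^2s(\eta)=\rho\,s(1)$. The upper bounds need no accurate initialization of the client memories. The lower bounds hold even with exact initialization, and they also cover clipping and client momentum.

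## 1 Introduction

Differentially private (DP) training bounds each participant's contribution and then adds noise (Abadi et al., 2016). The bound is enforced by clipping or by smoothed normalization, $g\mapsto g/(\alpha+\|g\|)$ (Yang et al., 2022; Bu et al., 2023). Both operators bias the aggregate when clients are heterogeneous.

Shulgin et al. (2025a) correct this bias with the EF21 error-feedback mechanism (Richtárik et al., 2021). In their method, α-NormEC, each client stores a memory vector and transmits the normalized difference between its gradient and that memory. The server accumulates the noisy messages and takes a step of fixed length.

The role of this last normalization is unclear. Their analysis requires it, yet their best private CIFAR-10 accuracy is 77.56% without it and 72.21% with it. This suggests the following question.

*Is server normalization a device of the proof, or does it change the accuracy that a given privacy budget allows?*

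We show that it changes the exponent.

### 1.1 Contributions

**• Tight utility for a family of server rules.** Theorems 1 and 2 give matching upper and lower bounds for all monotone rules between the plain step and the normalized step. Table 1 lists the main cases.

**• One problem defeats every tuning.** Without server normalization, a single problem with a convex objective forces error $\Omega(\rho^{1/3})$ for all admissible hyperparameters (Theorem 3). Tuning on the problem itself therefore cannot close the gap.

**• Guarantees from zero memories.** Theorem 1 covers the unnormalized variant, which Shulgin et al. (2025a) evaluate only empirically. For the normalized variant, it removes the additive initialization error from their bound.

| Server step is proportional to | Worst-case gradient norm after tuning |
|---|---|
| $g/\lVert g\rVert$ | $\Theta(\rho^{1/2})$ |
| $g$ | $\Theta(\rho^{1/3})$ |
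| $g/\lVert g\rVert^{a}$ with $0\le a\le1$ | $\Theta(\rho^{1/(3-a)})$ |
| $g/(\nu+\lVert g\rVert)$, or $g$ clipped at $\nu$ | $\Theta\big(\rho^{1/2}+(\rho\min\{\nu,1\})^{1/3}\big)$ |

*Table 1: Utility of four server rules, in the units of Section 3.1.*

## 2 Related Work

**Error feedback with bounded messages.** Clip21 (Khirirat et al., 2023) applies EF21 to clipping and uses a plain server step. Shulgin et al. (2025a) prove a utility bound for α-NormEC consisting of a $\rho^{1/2}$ term plus $2R$, where $R$ is the initial memory error. Their extension to local steps and partial participation keeps both the server normalization and the $2R$ term (Shulgin et al., 2025b).

Islamov et al. (2025) add momentum to Clip21 and allow stochastic gradients. Their method, Clip21-SGD2M, has mean squared gradient norm $\widetilde{\mathcal O}(\rho+\rho^{2/3})$, and they leave the tightness of this bound open. The second term corresponds to our exponent $1/3$.

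**Private gradient differences.** The sensitivity of a gradient difference is proportional to the step length. Tran and Cutkosky (2022), Arora et al. (2023) and Murata and Suzuki (2023) exploit this for losses with bounded gradients. Our upper bound combines this principle with the memory-tracking induction of Khirirat et al. (2023) and Shulgin et al. (2025a).

**Normalization and negative results.** For non-private error feedback with compression, normalized steps accommodate generalized smoothness (Khirirat et al., 2024) and step sizes chosen without problem parameters (Sadiev et al., 2025). Islamov et al. (2025) show that stochastic gradients can prevent Clip21 from converging, whereas our examples use exact gradients. Khirirat et al. (2023, Example 1.1) pair a convex and a concave quadratic to stall clipping without error feedback. We borrow this pairing and use it to disable error feedback itself.

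## 3 Preliminaries

### 3.1 Problem Formulation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from a point $x^0$ and client memories $g_i^0$. All norms are Euclidean. Write $f^{\inf}=\inf f$ and $R=\max_i\|\nabla f_i(x^0)-g_i^0\|$.

**Assumption 1.** Each $f_i$ is $L$-smooth. For some $M>0$, we have $L(f(x^0)-f^{\inf})\le M^2$ and $R\le M$.

Replacing $f_i(x)$ by $(L/M^2)f_i(Mx/L)$ and $g_i^0$ by $g_i^0/M$, we take $L=M=1$ throughout. Gradient norms are thus measured in units of $M$.

### 3.2 α-NormEC with a General Server Rule

Given functions $\psi$ and $s$ on $[0,\infty)$ that vanish at zero, define
$$\Psi(v)=\psi(\|v\|)\frac{v}{\|v\|},\qquad S(v)=s(\|v\|)\frac v{\|v\|},\qquad \Psi(0)=S(0)=0 .$$

**Algorithm 1.** Fix $\beta,\gamma>0$ and $\theta\in(0,1]$. Set $v_i^{-1}=g_i^0$ and $\hat g^0=\frac1n\sum_ig_i^0$. For $k=0,\dots,K-1$, draw independent $z_i^k\sim\mathcal N(0,\sigma^2I_d)$ and compute
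$$
\begin{aligned}
v_i^k&=(1-\theta)v_i^{k-1}+\theta\nabla f_i(x^k),\qquad \Delta_i^k=\Psi(v_i^k-g_i^k),\qquad g_i^{k+1}=g_i^k+\beta\Delta_i^k,\\
\hat g^{k+1}&=\hat g^k+\frac\beta n\sum_{i=1}^n(\Delta_i^k+z_i^k),\qquad x^{k+1}=x^k-\gamma S(\hat g^{k+1}).
\end{aligned}
$$

DP-α-NormEC is the case $\theta=1$, $\psi(r)=r/(\alpha+r)$ and $s(r)=1$ for $r>0$. Its unnormalized variant has $s(r)=r$. Clipping is $\psi(r)=\min\{1,r/\alpha\}$, and $\theta<1$ adds the client momentum used in Clip21-SGD2M.

**Assumption 2 (Server).** The function $s$ is nondecreasing, $s(r)/r$ is nonincreasing on $(0,\infty)$, and $s(1)=1$.

**Assumption 3 (Clients).** The function $\psi:[0,\infty)\to[0,1]$ is concave and nondecreasing, and at least one of the following holds:

1. $\beta\psi(r)\le r$ for all $r$;
2. $\theta=1$ and $\beta\psi(r)\le r+1$ for all $r$.

The condition $s(1)=1$ only fixes the scale of $\gamma$. Assumption 3 limits how far a memory may overshoot its target. For α-NormEC it holds whenever $\beta\le\alpha+1$, which includes the range $\beta<\alpha+R$ analyzed by Shulgin et al. (2025a).

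### 3.3 Privacy and the Noise Level

Suppose the initial memories do not depend on the data. Given the past iterates, each message is then a Gaussian mechanism with sensitivity at most $2$ to the replacement of $f_i$. A client's transcript is therefore $\zeta$-zCDP with $\zeta=2K/\sigma^2$, which implies $(\zeta+2\sqrt{\zeta\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016).

For $\epsilon\le\log(1/\delta)$, the choice $\sigma^2=18K\log(1/\delta)/\epsilon^2$ gives $(\epsilon,\delta)$-DP. We hold fixed the resulting noise level
$$\rho:=\sigma\sqrt{\frac d{nK}}=\sqrt{\frac{18\,d\log(1/\delta)}{n\epsilon^2}} .$$

For $0<\rho\le1$, let $\eta_s(\rho)$ be the unique positive solution of
$$\eta^2s(\eta)=\rho. \tag{1}$$
Assumption 2 gives $\rho^{1/2}\le\eta_s(\rho)\le\rho^{1/3}$.

## 4 Utility Guarantees

**Theorem 1 (Upper bound).** Let Assumptions 1 and 2 hold, let $\theta=1$, and let $\psi$ be smoothed normalization or clipping with parameter $\alpha$. Fix $p\in(0,1)$, put $\lambda=1+\sqrt{2\log(2/p)/d}$, and suppose $192\lambda\rho\le1$. Set $\eta=\eta_s(192\lambda\rho)$ and choose
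$$K\ge\frac1\rho,\qquad \beta=\frac{\eta}{4\lambda\rho K},\qquad\gamma=\frac\beta{24},\qquad\beta\le\alpha\le\frac\eta4 .$$
Then, with probability at least $1-p$,
$$\frac1K\sum_{k=0}^{K-1}\|\nabla f(x^k)\|\le5\eta\le70\sqrt\lambda\,\eta_s(\rho).$$

The initial memory error enters only through the scale $M$. In particular, the data-independent choice $g_i^0=0$ gives the rate $\rho^{1/2}$ under server normalization.

**Proof outline.** A memory moves by at most $\beta$ per round, so $\beta$ must be comparable to the longest server step, which has order $\gamma s(1)$. Where the gradient has size $\eta$, the server moves only $\gamma s(\eta)$ per round, and it may have to cover a distance $1/\eta$. The accumulated noise $\beta K\rho$ is therefore of order $\rho/(\eta s(\eta))$. Equating this with $\eta$ gives (1). Appendix B contains the proof.

## 5 Lower Bounds

In the next two theorems, $c,C>0$ are absolute constants, which we have not optimized.

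**Theorem 2 (Lower bound).** Let $d\ge2$, $\rho\le1$ and $n\ge C/\rho$. For every choice of $s,\psi,\theta,\beta,\gamma,K$ satisfying Assumptions 2 and 3, there is a problem satisfying Assumption 1, with $f$ convex and $R=0$, such that
$$\Pr\big(\|\nabla f(x^k)\|\ge c\,\eta_s(\rho)\big)\ge c\qquad\text{for every }k=0,\dots,K .$$

Hence $\min_k\mathrm E\|\nabla f(x^k)\|\ge c^2\eta_s(\rho)$, which is a bound in the criterion used by Shulgin et al. (2025a). Applying Markov's inequality to Theorem 1 gives the following consequence.

**Corollary 1 (Tight utility).** Fix a failure probability $p<c$. Let $d\ge2$, let $n\ge C/\rho$, and let $\rho$ be small enough in terms of $p$. Under Assumptions 1–3, the best gradient norm that a tuning of Algorithm 1 can guarantee for a uniformly random iterate, with probability $1-p$, is $\Theta(\eta_s(\rho))$. The implied constants depend only on $p$.

Solving (1) yields Table 1. Accuracy $\eta$ thus requires order $d\log(1/\delta)/(\epsilon^2\eta^4)$ clients with server normalization, and order $d\log(1/\delta)/(\epsilon^2\eta^6)$ without it.

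For the plain step, the hard problem can be fixed before the hyperparameters are chosen.

**Theorem 3 (One problem for all tunings).** Let $s(r)=r$, $d\ge4$, $\rho\le1$ and $n\ge C/\rho$. In each case below there is a problem satisfying Assumption 1, with $f$ convex and depending only on $(d,n,\rho)$, on which
$$\Pr\big(\|\nabla f(x^k)\|\ge c\rho^{1/3}\big)\ge c\qquad\text{for every }k=0,\dots,K .$$

1. *Exact memories.* Here $R=0$, and the bound holds for all $\psi,\theta,\beta,\gamma,K$ satisfying Assumption 3.
2. *Zero memories.* Here $g_i^0=0$, and the bound holds for all such parameters with $\theta=1$ and $\psi(1/8)\ge2/3$. For smoothed normalization, the last condition means $\alpha\le1/16$.

The examples with $R=0$ need no disagreement between clients at the starting point. Adding $\langle\hat g^0-g_i^0,x\rangle$ to $f_i$ and replacing $g_i^0$ by $\hat g^0$ changes neither $f$ nor any message, and it makes all initial gradients equal.

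**Proof outline.** We distinguish two cases according to the ratio $\beta/\gamma$.

If the ratio is bounded below, we place the minimizer at the end of a long, gentle slope. By the time the iterate could arrive, the accumulated noise dominates the gradient.

If the ratio is small, we use a steep slope and add $\pm x^2/4$ to the losses of two groups of clients. These terms cancel in $f$, but they make the local gradients move faster than the memories can follow. The two groups then send nearly opposite messages. Their net effect is small even when summed over all rounds, so the server keeps its initial velocity and passes the minimizer.

## 6 Conclusion

Server normalization improves the worst-case utility of α-NormEC from $\rho^{1/3}$ to $\rho^{1/2}$. Smoothed normalization or clipping at the server preserves the better rate exactly when its parameter is $\mathcal O(\sqrt\rho)$. These are worst-case statements, so they are compatible with the plain step performing better on a particular task.

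The lower bounds concern Algorithm 1 with constant hyperparameters, and they use some non-convex client losses. They leave open time-varying schedules, individually convex losses, and zero memories combined with momentum or large $\alpha$. The last case includes the default initialization of Clip21-SGD2M, so we answer the tightness question of Islamov et al. (2025) only in part.

## A Basic Facts

Smoothness gives $\|\nabla f(x)\|^2\le2(f(x)-f^{\inf})$. Assumption 2 gives, for $a>0$ and $r\ge0$,
$$s(r)\le s(a)\max\{1,r/a\},\qquad s(r)(r-a)\ge s(a)(r-a). \tag{2}$$

**Noise.** Let $g^k=\frac1n\sum_ig_i^k$. Then $W^k:=\hat g^k-g^k$ is an isotropic Gaussian random walk started at zero, and
$$\omega_k^2:=\mathrm E\|W^k\|^2=\beta^2\rho^2kK,\qquad \mathrm E\|W^k\|\ge\sqrt{2/\pi}\,\omega_k,\qquad\mathrm E\|W^k\|^4\le3\omega_k^4. \tag{3}$$

**Memories.** Under Assumption 3, the vector $g_i^{k+1}$ lies either on the segment from $g_i^k$ to $v_i^k$ or within distance $1$ of $v_i^k$. Consequently,
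$$\|g_i^0\|\le1\ \text{ and }\ \sup_x\|\nabla f_i(x)\|\le1\quad\Longrightarrow\quad\|g_i^k\|\le2\ \text{ for all }k. \tag{4}$$

**Scalar messages.** Extend $\psi$ to an odd function on $\mathbb R$. Then
$$|\psi(a)-\psi(b)|\le2\psi(|a-b|/2). \tag{5}$$
This follows from subadditivity when $ab\ge0$ and from concavity when $ab<0$.

## B Proof of Theorem 1

Lévy's inequality and Gaussian concentration give
$$\Pr\Big(\max_{k\le K}\|W^k\|>\lambda\omega_K\Big)\le2e^{-d(\lambda-1)^2/2}=p.$$
Since $\lambda\omega_K=\eta/4$, we work on the event that $\|W^k\|\le\eta/4$ for all $k\le K$.

Put $k_0=\lceil4/\beta\rceil$. The parameter choices imply $\eta\le1$ and
$$\gamma K=\frac2{\eta s(\eta)},\qquad k_0\le\frac5\beta\le\frac{\eta K}8. \tag{6}$$

We prove by induction that every server step has length at most $\beta/4$. Fix $k\le K$ and suppose this holds for all steps leading to $x^k$.

**Step 1) Bound the memory errors.** Let $u_i^j=\|\nabla f_i(x^j)-g_i^j\|$. Both choices of $\psi$ satisfy $r/(\alpha+r)\le\psi(r)\le r/\alpha$. As $\beta\le\alpha$, the map $T(u)=u-\beta u/(\alpha+u)$ is nondecreasing, and
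$$\|\nabla f_i(x^j)-g_i^{j+1}\|=u_i^j-\beta\psi(u_i^j)\le T(u_i^j).$$
Smoothness gives $u_i^{j+1}\le T(u_i^j)+\beta/4$ for $j<k$. Since $T(u)\le u-\beta/2$ for $u\ge\alpha$, we obtain $u_i^j\le\max\{\alpha,1-j\beta/4\}$ for $j\le k$. Hence, for $j\le\min\{k,K-1\}$,
$$\|\hat g^{j+1}-\nabla f(x^j)\|\le\begin{cases}5/4,&j<k_0,\\ \eta/2,&j\ge k_0.\end{cases} \tag{7}$$

**Step 2) Derive the descent inequality.** Write $r_j=\|\hat g^{j+1}\|$. For $k_0\le j<k$ we have $\gamma s(r_j)\le\beta/4\le\eta$. Smoothness, (7) and (2) give
$$f(x^{j+1})\le f(x^j)-\gamma s(r_j)\Big(r_j-\frac\eta2-\frac{\gamma s(r_j)}2\Big)\le f(x^j)-\gamma s(\eta)(r_j-\eta). \tag{8}$$

**Step 3) Close the induction.** For $j\le\min\{k,k_0\}$ we have $\|x^j-x^0\|\le2$, so
$$f(x^j)-f^{\inf}\le1+2\sqrt2+2<6.$$
By (8) and (6), later rounds increase $f$ by at most $\gamma s(\eta)\eta K=2$ in total. Thus $f(x^k)-f^{\inf}\le8$ and $\|\nabla f(x^k)\|\le4$. If $k<K$, then (7) gives $r_k\le6$, and the next step has length $\gamma s(r_k)\le6\gamma=\beta/4$.

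**Step 4) Sum over the rounds.** Summing (8) yields
$$\sum_{j=k_0}^{K-1}(r_j-\eta)\le\frac6{\gamma s(\eta)}=3\eta K.$$
Together with (6) and (7), this gives
$$\sum_{j=0}^{K-1}\|\nabla f(x^j)\|\le4k_0+\tfrac92\eta K\le5\eta K .$$
Finally, monotonicity of $s$ implies $\eta\le\sqrt{192\lambda}\,\eta_s(\rho)$. ∎

## C Proof of Theorem 2

Assumptions 2 and 3 are in force throughout this appendix. Put $p_1=10^{-11}$ and $\kappa_0=10^{-7}$. The first lemma gives two necessary conditions for reaching a small target reliably.

**Lemma 1.** Let $h>0$, and suppose $\|g^l\|\le h$ almost surely for all $l\le k$. Let $x^\star$ be a fixed point with $D=\|x^\star-x^0\|>0$. If
$$\Pr\big(\|x^k-x^\star\|\le D/200\big)\ge1-p_1,$$
then $\omega_k<8h$ and $D\le24\gamma ks(h)$.

*Proof.* The hypothesis forces $k\ge1$. Write $\omega=\omega_k$, and set
$$\bar\omega=\max\{\omega,h\},\qquad\Lambda=\gamma ks(\bar\omega),\qquad Y=x^0-x^k=\gamma\sum_{l=1}^kS(\hat g^l).$$
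By (2), $\|S(\hat g^l)\|\le s(\bar\omega)(1+\|W^l\|/\bar\omega)$. Hence $(\mathrm E\|Y\|^2)^{1/2}\le2\Lambda$. Since $\|Y\|\ge199D/200$ with probability at least $1-p_1$, we get
$$D\le3\Lambda,\qquad(\mathrm E\|x^k-x^\star\|^2)^{1/2}\le5\Lambda. \tag{9}$$

Suppose that $\omega\ge8h$. Using (2) again,
$$\langle S(\hat g^l),W^l\rangle\ge s(\|\hat g^l\|)\big(\|\hat g^l\|-\omega/8\big)\ge s(\omega/8)\big(\|W^l\|-\omega/4\big).$$
The increment $W^k-W^l$ is centered and independent of $\hat g^l$. Moreover, (3) and $\sum_{l=1}^k\sqrt{l/k}\ge2k/3$ give $\sum_{l=1}^k\mathrm E\|W^l\|\ge k\omega/2$. Therefore
$$\mathrm E\langle Y,W^k\rangle=\gamma\sum_{l=1}^k\mathrm E\langle S(\hat g^l),W^l\rangle\ge\frac{\gamma k\omega\,s(\omega/8)}4\ge\frac{\Lambda\omega}{32}.$$

On the other hand, $\mathrm E\langle Y,W^k\rangle=\mathrm E\langle x^\star-x^k,W^k\rangle$. Split this expectation according to whether $\|x^k-x^\star\|\le D/200$. Hölder's inequality, (3) and (9) bound it by
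$$\frac{3\Lambda\omega}{200}+5\Lambda\omega\,(3p_1)^{1/4}<\frac{\Lambda\omega}{32}.$$
This contradiction proves $\omega<8h$. Then (9) and (2) give $D\le3\gamma ks(8h)\le24\gamma ks(h)$. ∎

Both constructions below use the Huber function, in any dimension:
$$H(x)=\begin{cases}\|x\|^2/2,&\|x\|\le1,\\ \|x\|-1/2,&\|x\|>1.\end{cases}$$
It is convex and $1$-smooth, and $\|\nabla H(x)\|=\min\{1,\|x\|\}$.

### C.1 Fast Memories

Let $\rho\le1$, $n\ge10^6/\rho$ and $\eta=\eta_s(\rho)$. Put $\phi=\lceil10^{-6}\eta n\rceil/n$, so that
$$10^{-6}\eta\le\phi\le2\cdot10^{-6}\eta.$$
Choose $x^\star$ at distance $D=1/(2\phi)\ge200$ from $x^0$.

In **Problem A**, $\phi n$ clients hold $H(x-x^\star)$ and the others hold zero. The initial gap is at most $1/2$.

**Lemma 2.** Suppose $\beta/\gamma\ge\kappa_0$, and let the initial memories be exact or zero. On Problem A, $\Pr(\|\nabla f(x^k)\|=\phi)\ge p_1$ for every $k\le K$.

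*Proof.* By (4), $\|g^l\|\le2\phi$. The gradient norm equals $\phi$ outside the unit ball around $x^\star$. If the claim fails at $k$, then Lemma 1 applies with $h=2\phi$ and gives
$$\beta\rho k\le\omega_k<16\phi,\qquad\frac1{2\phi}\le48\gamma ks(\phi).$$
Multiplying these inequalities and using (1), we find
$$\frac\beta\gamma\,\rho<1536\,\phi^2s(\phi)\le1536\cdot4\cdot10^{-12}\,\eta^2s(\eta)<\kappa_0\rho,$$
a contradiction. ∎

### C.2 Slow Memories

Let $d\ge2$ and $n\ge10$. Write $x=(x_1,x_2,x_\perp)$, and set
$$x^0=0,\qquad\mu=1/200,\qquad D_1=1,\qquad D_2=400.$$
In this subsection, $\phi=\lfloor n/10\rfloor/n\in[1/20,1/10]$.

**Problem B** has five groups of $\phi n$ clients, with losses
$$\mu H(x_t-D_t)\pm x_t^2/4\quad(t=1,2),\qquad 2\mu H(x_\perp).$$
The last loss is zero when $d=2$. All other clients hold zero, and all initial memories are exact. Every loss is $1$-smooth, and
$$f(x)=m\big[H(x_1-1)+H(x_2-400)+H(x_\perp)\big],\qquad m=2\phi\mu\in\big[\tfrac1{2000},\tfrac1{1000}\big].$$
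Thus $f$ is convex and the initial gap is at most $1/2$.

**Lemma 3.** There is an absolute constant $p_2>0$ such that the following holds. If $\beta/\gamma\le\kappa_0$, then on Problem B, $\Pr(\|\nabla f(x^k)\|\ge m)\ge p_2$ for every $k\le K$.

*Proof.* **Step 1) Describe a pair of groups.** Fix $t\in\{1,2\}$. The memories of the two corresponding groups are supported on coordinate $t$. Denote their values by $g_\pm^j$, and put
$$q^j=-(g_+^j+g_-^j)/2,\qquad a^j=-\mu H'(x_t^j-D_t)\in[-\mu,\mu].$$
Define the momentum averages by $X^0=0$, $A^0=\mu$ and
$$X^j=(1-\theta)X^{j-1}+\theta x_t^j,\qquad A^j=(1-\theta)A^{j-1}+\theta a^j.$$
The two groups send $\psi(u_+^j)$ and $-\psi(u_-^j)$ before noise is added, where
$$u_+^j=X^j/2-A^j-g_+^j,\qquad u_-^j=X^j/2+A^j+g_-^j .$$
We have $u_\pm^0=0$, $q^0=q^1=\mu$, and
$$u_+^j-u_-^j=2(q^j-A^j),\qquad q^{j+1}=q^j-\tfrac\beta2\big(\psi(u_+^j)-\psi(u_-^j)\big). \tag{10}$$

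By (5), $q^j$ moves toward $A^j$ by at most $\beta\psi(|q^j-A^j|)$. Assumption 3 therefore gives $|q^j|\le2$. Applying (4) to the fifth group, we conclude that $\|g^j\|\le1$ for all $j$.

**Step 2) Handle the noise.** The set where $\|\nabla f\|<m$ lies within distance $\sqrt3$ of $x^\star=(1,400,0)$, and $\sqrt3<\|x^\star\|/200$. If $\omega_k\ge8$, Lemma 1 with $h=1$ proves the claim with probability $p_1$.

Suppose now that $\omega_k<8$. Let $\mathcal E$ be the event that, for all $j\le k$,
$$|W_1^j|\le m/4,\qquad|W_2^j|\le m/4,\qquad\|W_\perp^j\|\le16.$$
The three conditions are independent. The third has probability at least $3/4$ by Doob's inequality. Each of the first two has probability at least that of a standard Brownian motion remaining in $[-1/8000,1/8000]$ until time $64$. Hence $\Pr(\mathcal E)$ is bounded below by an absolute constant. We work on $\mathcal E$ from now on.

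**Step 3) Show that the pair averages barely move.** We prove by induction that $|q^j-\mu|\le\mu/4$ for both pairs and all $j\le k$. Suppose this holds for $j\le l$, where $l<k$.

For $1\le j\le l$, we have $-\hat g_t^j=2\phi q^j-W_t^j\in[m/2,3m/2]$ and $\|\hat g^j\|\le18$. Since $s(r)/r\ge1/18$ for $0<r\le18$,
$$x_t^j-x_t^{j-1}\ge b:=\gamma m/36.$$
The hypothesis $\beta/\gamma\le\kappa_0$ implies $\beta/b\le1/108$.

Put $w_j=1-(1-\theta)^j$. Increments of $X$ and $A$ are the same weighted sums of increments of $x_t$ and $a$, with total weight $w_j$. Thus
$$X^j-X^{j-1}\ge bw_j,\qquad|A^j-A^{j-1}|\le\mu(X^j-X^{j-1}).$$
Also $A^j\in[\mu-2\mu w_j,\mu]$. As $1/2-\mu\ge1/3$, it follows that
$$u_\pm^j\ge u_\pm^{j-1}-\beta\psi(u_\pm^{j-1})+bw_j/3\qquad(1\le j\le l). \tag{11}$$

Let $J$ be the first index with $bw_J\ge6\beta$. We claim that
$$
\begin{gathered}
u_\pm^j\ge0\quad\text{and}\quad|u_+^j-u_-^j|\le5\mu w_j\qquad(j\le l),\\
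|q^j-\mu|\le12\mu\beta/b\qquad(j\le J).
\end{gathered}\tag{12}
$$

- In case 1 of Assumption 3, (11) preserves nonnegativity. Moreover, $q^{j+1}$ lies between $q^j$ and $A^j$, so $q^j\in[\mu-2\mu w_{j-1},\mu]$ for $j\ge1$. Together with (10) and the definition of $J$, this gives (12).
- In case 2, we have $w_j=1$ for $j\ge1$, so $J=1$. Now (12) follows from (11), (10), the induction hypothesis and $q^1=\mu$.

Let $y_j=\min\{u_+^j,u_-^j\}$. For $J\le j\le l$, inequality (11) gives $y_j-y_{j-1}\ge bw_j/6$. Concavity of $\psi$ and (12) then yield
$$|\psi(u_+^j)-\psi(u_-^j)|\le5\mu w_j\,\frac{\psi(y_j)-\psi(y_{j-1})}{y_j-y_{j-1}}\le\frac{30\mu}b\big(\psi(y_j)-\psi(y_{j-1})\big).$$
The right-hand side telescopes, and $0\le\psi(y_j)\le1$. By (10) and (12),
$$|q^{l+1}-\mu|\le\frac{12\mu\beta}b+\frac{15\mu\beta}b\le\frac\mu4 .$$
This closes the induction.

**Step 4) Show that the iterate misses the minimizer.** Both $-\hat g_1^j$ and $-\hat g_2^j$ remain in $[m/2,3m/2]$ for $j\le k$. Each server step is a positive multiple of $-\hat g^j$, so $x_2^k\le3x_1^k$. The inequalities $|x_1^k-1|<1$ and $|x_2^k-400|<1$ therefore cannot both hold. Hence $\|\nabla f(x^k)\|\ge m$ on $\mathcal E$. ∎

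Theorem 2 follows by taking Problem A with exact memories when $\beta/\gamma\ge\kappa_0$, and Problem B otherwise. In the second case we use $\eta_s(\rho)\le1$. ∎

## D Proof of Theorem 3

Let $s(r)=r$. We first give a replacement for Problem B that starts from zero memories.

Let $n\ge8$ and $\phi=\lfloor n/8\rfloor/n\in[1/16,1/8]$. **Problem C** depends on one coordinate $y$, with $y^0=1$. In it, $3\phi n$ clients hold $-y^2/8$, another $\phi n$ hold $y^2/2$, and the rest hold zero. Thus $f=\phi y^2/8$, and zero memories give $R=1$.

**Lemma 4.** There is an absolute constant $p_3>0$ such that the following holds. If $\theta=1$, $\psi(1/8)\ge2/3$ and $\kappa:=\beta/\gamma\le\kappa_0$, then on Problem C, $\Pr(|y^k|\ge1/2)\ge p_3$ for every $k\le K$. On this event, $\|\nabla f(x^k)\|\ge1/128$.

*Proof.* All quantities below refer to the coordinate $y$. Let $\tau^2$ be the variance of one increment of $W$.

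**Case 1: $\tau^2\le\beta\sqrt\kappa$.** For $a,b>0$, the exponential martingale inequality gives
$$\Pr(\exists j:W^j>aj+b)\le e^{-2ab/\tau^2}.$$
So with probability at least $1-e^{-1/256}$, we have $W^j\le\beta j/32+\sqrt\kappa/16$ for all $j$. On this event we prove by induction that $y^j\ge1/2+4\beta j$.

The claim holds for $j=0$. Suppose it holds for $j<l$. Since $|g_i^j|\le\beta j$, every concave client has gradient minus memory at most $-1/8$ in these rounds, and so $\Delta_i^j\le-2/3$. The average of the $\Delta_i^j$ is therefore at most $-\phi$. It follows that $g^j\le-\beta j/16$ for $j\le l$, and hence
$$y^l\ge1+\frac{\gamma\beta l^2}{64}-\frac{\gamma\sqrt\kappa\,l}{16}.$$
Young's inequality gives
$$\frac{\gamma\sqrt\kappa\,l}{16}\le\frac{\gamma\beta l^2}{128}+\frac18,\qquad4\beta l\le\frac{\gamma\beta l^2}{128}+512\kappa.$$
Thus $y^l\ge1/2+4\beta l$, as required.

**Case 2: $\tau^2>\beta\sqrt\kappa$.** Let $N=\lceil(2\beta\gamma)^{-1/2}\rceil$, so that $\gamma\beta N(N-1)/2\le1/2$. Recall that $g^j$ changes by at most $\beta$ per round.

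If $k<N$, then $y^k$ differs by at most $1/2$ from $1-\gamma\sum_{j\le k}W^j$. By symmetry, $y^k\ge1/2$ with probability at least $1/2$.

If $k\ge N$, condition on $W^1,\dots,W^{k-N}$. These determine
$$P=y^{k-N}-\gamma N\big(g^{k-N+1}+W^{k-N}\big).$$
The iterate $y^k$ differs by at most $1/2$ from $P+Z$, where
$$Z=-\gamma\sum_{j=k-N+1}^k(W^j-W^{k-N}).$$
The variable $Z$ is a centered Gaussian independent of $P$, with variance at least $\gamma^2\tau^2N^3/3\ge1/9$. With probability at least $\Pr(\mathcal N(0,1)\ge3)$, it satisfies $|Z|\ge1$ and $PZ\ge0$. In that event $|y^k|\ge1/2$. ∎

To prove Theorem 3, place Problem A on the first $\lceil d/2\rceil$ coordinates. Construct it for the noise level of that block,
$$\rho'=\rho\sqrt{\lceil d/2\rceil/d}\in[\rho/\sqrt2,\rho].$$
This is possible when $C\ge2\cdot10^6$. On the remaining coordinates, place Problem B for part 1 or Problem C for part 2.

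Each problem gives nonzero losses to at most half of the clients, so we may assign the two problems to disjoint sets of clients. The combined objective is convex, satisfies Assumption 1, and depends only on $(d,n,\rho)$.

Every client's memory stays in its own block. Because the server step is linear, each block evolves exactly as Algorithm 1 does on that block's problem. If $\beta/\gamma\ge\kappa_0$, Lemma 2 applies to the first block, with $\eta_s(\rho')=(\rho')^{1/3}$. Otherwise Lemma 3 or Lemma 4 applies to the second. The norm of the full gradient is at least its norm on either block, which completes the proof. ∎
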